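# A convolution theorem for the empirical correlation of two independent regular stationary processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the empirical correlation $\theta_n$ of two independent, strictly stationary processes which have finite variance and are regular. This class contains all strongly mixing sequences and all stationary functions of i.i.d. sequences with finite variance. Let $\sigma^2\in[0,\infty]$ be Bartlett's variance, the integral of the product of the normalized spectral densities. If $\sigma<\infty$, we prove that every limit law of $\sqrt n\,\theta_n$ has $\mathcal N(0,\sigma^2)$ as a convolution factor. If $\sigma=\infty$, we prove that $\sqrt n\,|\theta_n|\to\infty$ in probability. For a common autocorrelation function, such divergence therefore occurs exactly when that function is not square summable. No linear structure, mixing rate or higher moment is assumed, and the divergence can be arbitrarily slow. Finally, if one series has an almost everywhere positive spectral density, we replace it by a tapered series built from its Fourier phases. The usual correlation test then has exact asymptotic level on both sides of the threshold and detects linear dependence of size $n^{-1/2}$.

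**MSC 2020 Codes** Primary: 60F05, 60G10. Secondary: 62M10, 62H20.

**Keywords**: Bartlett's formula; convolution theorem; long memory; regular processes; tests of independence; Yule's "nonsense correlation."

## 1. Introduction.

In 1926, Yule [26] asked why unrelated time series so often appear to be significantly correlated. The statistic in question is
$$
\theta_n=\frac{\sum_{k=1}^n(X_k-\bar X)(Y_k-\bar Y)}{\sqrt{\sum_{k=1}^n(X_k-\bar X)^2}\,\sqrt{\sum_{k=1}^n(Y_k-\bar Y)^2}},
$$
which we take to be $0$ if the denominator vanishes. We say that two independent series exhibit *nonsense correlation* if $\sqrt n\,|\theta_n|\to\infty$ in probability. Every test with rejection region $\sqrt n\,|\theta_n|>c$ then declares them dependent with probability tending to one. Random walks are the classical example [21, 10].

For stationary series with autocorrelations $\rho_X$ and $\rho_Y$, Bartlett [1] was led to the variance $\sum_h\rho_X(h)\rho_Y(h)$ for $\sqrt n\,\theta_n$. The matching central limit theorem for short-memory linear processes is [3, Theorem 11.2.2]. Ernst and Huang [9] obtained exact moments and rates of convergence for Gaussian AR(1) processes and studied the resulting test of independence; see [6] for continuous time. They raised the problem of removing the Gaussian assumption, on which their explicit moment generating function depends.

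Stationarity alone does not prevent nonsense correlation. Tsay and Chung [24] found it for fractionally integrated processes whose memory parameters add up to more than $1/2$. Betken and Dehling [2] found the analogous divergence of distance covariance for Gaussian processes with regularly varying correlations. These are the results closest to ours. Both use the structure of a particular model to determine the true order of the statistic.

We ask whether the spectra decide the matter when no model is available. This is not a question about variances, since a variance can be produced by events too rare to be seen in a sample. For a single series, Herrndorf [17] constructed uncorrelated, strongly mixing sequences which violate the central limit theorem. In our own problem, the numerator of $\theta_n$ can be negligible in probability compared with its standard deviation (Proposition 8).

Our answer is as follows. Let $X$ and $Y$ be independent, strictly stationary and regular (Section 2.1), with finite positive variances. Let $f_X$ and $f_Y$ be their spectral densities, normalized to have mean one over the circle, and put
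$$
\sigma^2=\frac1{2\pi}\int_{-\pi}^{\pi}f_X(\lambda)f_Y(\lambda)\,d\lambda\in[0,\infty].\tag{1}
$$
Theorem 5 shows that Bartlett's normal law is a lower bound on the dispersion of $\sqrt n\,\theta_n$ throughout this class. If $\sigma<\infty$, every subsequential limit law has the form $\mathcal N(0,\sigma^2)*\nu$. If $\sigma=\infty$, there is nonsense correlation. For a common autocorrelation function $\rho$, Corollary 6 leaves only two possibilities:
$$
\sqrt n\,\theta_n\Rightarrow\mathcal N\Big(0,\sum_h\rho(h)^2\Big)\ \text{ if }\sum_h\rho(h)^2<\infty,
\qquad
\sqrt n\,|\theta_n|\xrightarrow{P}\infty\ \text{ otherwise.}
$$
The first alternative is within reach of martingale approximation in the manner of Gordin [12], Peligrad and Wu [20], and Cohen and Conze [5], whose method we use in Lemma 2. Our main contribution is the second alternative and the lower bound behind it.

The difficulty is to exclude cancellation. Frequencies at which both densities are bounded contribute an asymptotically Gaussian term. The other frequencies contribute a term which is uncorrelated with it, but need not be tight and is built from the same two paths. We prove that the two terms are asymptotically independent. To do so, we observe the troublesome part of $Y$ through strong Gaussian noise and draw two copies of $Y$ from the posterior law. The troublesome parts of the copies differ by a vector with bounded covariance, while the copies themselves remain almost orthogonal.

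Several ideas here are borrowed. That a noisy observation controls covariance at a small cost in entropy is due to Eldan [8]; we use it in the form given by El Alaoui and Montanari [7]. Passing to two copies is the symmetrization used by Götze [13]. The guiding principle, that a small amount of information cannot locate an inner product to within $\sqrt n$, comes from Chakrabarti and Regev [4]. The term "convolution theorem" is taken from the analogous result of Hájek [14] in estimation theory.

We also show how to repair the test, under the one additional assumption that $f_Y>0$ almost everywhere. Set the nonzero-frequency Fourier amplitudes of the observed $Y$ to one, keep the phases, and taper the resulting series. Its empirical correlation $\theta_n^*$ with $X$ satisfies $\sqrt n\,\theta_n^*\Rightarrow\mathcal N(0,1)$, whether or not $\sigma$ is finite (Theorem 12). No bandwidth or long-run variance estimate is needed, and Theorem 13 gives the local power. Discarding amplitudes is a familiar device in signal processing [19, 18]; our contribution is its null distribution in this generality. Other tests for strongly dependent series include Shao's portmanteau test for linear processes [22], Harris's conservative shift test [16], and the consistent test of Yao, Zhou and Zhang [25].

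All our limit theorems concern fixed stationary laws. We claim no uniformity over the class, and unit roots are not covered.

Section 2 sets out the framework. Section 3 proves the convolution theorem, and Section 4 gives its consequences and its limits. Section 5 treats the test. Three auxiliary lemmas are proved in the appendices.

## 2. Preliminaries.

### 2.1. Regular processes.

Let $T$ be an invertible measure-preserving transformation of $(\Omega,\mathcal F,P)$. We call this system *regular* if there is an increasing filtration $\mathcal F_k=T^{-k}\mathcal F_0$, $k\in\mathbb Z$, which generates $\mathcal F$ and has trivial intersection. A process is *regular* if it has the law of $(\xi\circ T^k)_{k\in\mathbb Z}$ for a measurable function $\xi$ on such a system. We do not require $\xi$ to be $\mathcal F_0$-measurable.

Every stationary process with a trivial past tail $\sigma$-field is regular. This includes every strongly mixing process, whatever its rate. Every process $F\big((\varepsilon_{k+j})_{j\in\mathbb Z}\big)$ with i.i.d. $\varepsilon_j$ is also regular. This covers stationary ARMA, ARFIMA and GARCH models, and all functions of Gaussian processes having a spectral density.

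Let $\mathcal H$ be the space of real, centered, square-integrable variables on a regular system, with norm $\|\cdot\|$. Write $\xi_k=\xi\circ T^k$, and let $\int F$ stand for $(2\pi)^{-1}\int_{-\pi}^\pi F(\lambda)\,d\lambda$. We use the following standard facts.

- **Elementary variables.** Call $\xi$ *elementary* if it is a finite sum $\sum_jd^j\circ T^j$, where each $d^j$ is bounded, $\mathcal F_0$-measurable and satisfies $E[d^j\mid\mathcal F_{-1}]=0$. Elementary variables are dense in $\mathcal H$. Indeed, martingale convergence gives $\mathcal H=\bigoplus_j\big(L^2(\mathcal F_j)\ominus L^2(\mathcal F_{j-1})\big)$, and truncation followed by conditional centering shows that bounded variables are dense in each summand.

- **Spectral densities.** The variables with absolutely continuous spectral measure form a closed subspace containing all martingale differences. Hence every $\xi\in\mathcal H$ has an even density $f_\xi$ with $E\xi_0\xi_h=\int e^{ih\lambda}f_\xi$. In particular $E\xi_0\xi_h\to0$, so the system is ergodic. Since spectral density matrices are nonnegative definite, $\int(\sqrt{f_\xi}-\sqrt{f_\eta})^2\le\|\xi-\eta\|^2$.

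- **Spectral projections.** For a symmetric Borel set $A\subset[-\pi,\pi]$, the spectral theorem gives $\xi=\xi^A+\xi^{A^c}$ in $\mathcal H$. The two parts have densities $f_\xi\mathbf 1_A$ and $f_\xi\mathbf 1_{A^c}$ and are uncorrelated at all lags.

### 2.2. Notation.

Unless stated otherwise, $X$ and $Y$ are independent regular processes with mean $0$ and variance $1$. This normalization does not affect $\theta_n$. We realize them on the product of two regular systems, and we identify a process with its value at time $0$.

We write $\boldsymbol\xi=(\xi_1,\dots,\xi_n)$. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $|\cdot|$, and $\Pi$ is the orthogonal projection of $\mathbb R^n$ which subtracts the sample mean. For $u\in\mathbb R^n$, let $I_u(\lambda)=n^{-1}|\sum_ku_ke^{-ik\lambda}|^2$. For deterministic $u$,
$$
n^{-1}E\langle\boldsymbol\xi,u\rangle^2=\int f_\xi I_u,\qquad EI_{\boldsymbol\xi}=F_n*f_\xi,\tag{2}
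$$
where $F_n$ is the Fejér kernel, normalized by $\int F_n=1$. Finally, put
$$
B_n(\xi,\eta)=n^{-1/2}\langle\boldsymbol\xi,\Pi\boldsymbol\eta\rangle,\qquad Z_n=B_n(X,Y).
$$
With $s_X$ and $s_Y$ the sample standard deviations, the ergodic theorem gives
$$
\sqrt n\,\theta_n=Z_n/(s_Xs_Y),\qquad s_Xs_Y\to1\ \text{ a.s.}\tag{3}
$$

### 2.3. Two preparatory lemmas.

Both lemmas are proved in Appendix A.

**Lemma 1.** *Let $\xi$ and $\eta$ be independent centered regular processes with $f_\xi\in L^p$ and $f_\eta\in L^q$, where $p,q\in[1,\infty]$ and $1/p+1/q=1$. Then $\sqrt n\,\bar\xi\bar\eta\to0$ in $L^2$ and $EB_n(\xi,\eta)^2\to\int f_\xi f_\eta$.*

**Lemma 2.** *Let $\xi^1,\dots,\xi^p\in\mathcal H$. For each $n$, let $u=(u^1,\dots,u^p)$ be random vectors in $\mathbb R^n$, jointly independent of the system, with $n^{-1/2}\max_{a,k}|u^a_k|\to0$ in probability. Suppose that, for a constant $C$, one of the following holds:*

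*(a) every $\xi^a$ is elementary and $E|u^a|^2\le Cn$;*

*(b) $EI_{u^a}(\lambda)\le C$ for all $a$, $n$ and $\lambda$.*

*Put $L_n=n^{-1/2}\sum_a\langle\boldsymbol\xi^a,u^a\rangle$ and $Q_n=E[L_n^2\mid u]$. Then*
$$
E\big|E[e^{iL_n}\mid u]-e^{-Q_n/2}\big|\to0 .
$$

## 3. The Gaussian component of $\sqrt n\,\theta_n$.

We first construct the two posterior copies. We then use them to split a Gaussian term off the numerator $Z_n$, and finally pass to $\theta_n$.

### 3.1. Two copies from a noisy observation.

Fix a regular system, a variable $\eta\in\mathcal H$ with $\|\eta\|\le1$, and $\tau>0$. Draw $\omega^{(1)}$ from $P$ and, independently, a standard Gaussian vector $W\in\mathbb R^n$. Set
$$
S=\boldsymbol\eta(\omega^{(1)})+\tau W .
$$
The conditional law of $\omega^{(1)}$ given $S=s$ is
$$
\pi(s,d\omega)\propto\exp\big(-|s-\boldsymbol\eta(\omega)|^2/2\tau^2\big)\,P(d\omega).
$$
Given $(\omega^{(1)},S)$, draw $\omega^{(2)}$ from $\pi(S,\cdot)$. Then $\omega^{(1)}$ and $\omega^{(2)}$ each have law $P$, and they are conditionally i.i.d. given $S$. A superscript $(j)$ denotes evaluation at $\omega^{(j)}$.

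**Lemma 3.** *(a) For all $v\in\mathbb R^n$, we have $E\langle v,\boldsymbol\eta^{(1)}-\boldsymbol\eta^{(2)}\rangle^2\le2\tau^2|v|^2$.*

*(b) For all $\zeta\in\mathcal H$ and $h\in\mathbb Z$,*
$$
\lim_{\tau\to\infty}\limsup_{n\to\infty}E\Big|\frac1n\sum_{k:\ 1\le k,\,k+h\le n}\zeta^{(1)}_{k+h}\zeta^{(2)}_k\Big|=0 .
$$

*Proof.* (a) Conditional expectation minimizes mean square error. The left side therefore equals
$$
2E\operatorname{Var}\big(\langle v,\boldsymbol\eta^{(1)}\rangle\mid S\big)\le2E\langle v,\boldsymbol\eta^{(1)}-S\rangle^2=2\tau^2|v|^2 .
$$

(b) Replacing $\zeta$ by $\zeta'$ changes the expectation by at most $\|\zeta-\zeta'\|(\|\zeta\|+\|\zeta'\|)$, for all $n$ and $\tau$. We may thus take $\zeta$ to be elementary. After expanding the first factor, it suffices to treat
$$
\Sigma=\sum_kd^{(1)}_{k+j}\,\zeta^{(2)}_k,
$$
where $d$ is a bounded martingale difference and $j$ is fixed. There are at most $n$ terms, each bounded by a constant $b$.

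Let $P^0$ be the law of $(\omega^{(1)},S,\omega^{(2)})$ obtained by taking $S=\tau W$ instead and still drawing $\omega^{(2)}$ from $\pi(S,\cdot)$. Under $P^0$, the point $\omega^{(1)}$ has law $P$ and is independent of $\omega^{(2)}$. Given $\omega^{(2)}$, the sum $\Sigma$ is then a martingale sum, and the Azuma–Hoeffding bound gives
$$
E^0e^{|\Sigma|/\tau}\le2e^{nb^2/2\tau^2}.
$$
The true law has density
$$
\Lambda=\exp\big(\langle\boldsymbol\eta^{(1)},S\rangle/\tau^2-|\boldsymbol\eta^{(1)}|^2/2\tau^2\big)
$$
with respect to $P^0$, and $E\log\Lambda=n\|\eta\|^2/2\tau^2$. By Jensen's inequality,
$$
E|\Sigma|/\tau-E\log\Lambda\le\log E\big[e^{|\Sigma|/\tau}\Lambda^{-1}\big]=\log E^0e^{|\Sigma|/\tau}.
$$
Hence $E|\Sigma|/n\le\tau(\log2)/n+(1+b^2)/(2\tau)$, which proves (b). ∎

### 3.2. Splitting the numerator.

Fix $M<\infty$ and let $A=\{f_X\le M,\ f_Y\le M\}$. Write $X'=X^A$ and $X''=X^{A^c}$, and similarly for $Y$. Define
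$$
G_n=n^{-1/2}\langle\mathbf X',\mathbf Y'\rangle,\qquad R_n=B_n(X'',Y''),\qquad\sigma_M^2=\int f_Xf_Y\mathbf 1_A .
$$
Nothing is assumed about the size of $R_n$.

**Theorem 4.** *We have $Z_n-G_n-R_n\to0$ in $L^2$, and for all real $s$ and $t$,*
$$
Ee^{isG_n+itR_n}-e^{-s^2\sigma_M^2/2}\,Ee^{itR_n}\to0 .\tag{4}
$$

*Proof.* By bilinearity,
$$
Z_n-G_n-R_n=B_n(X',Y'')+B_n(X'',Y')-\sqrt n\,\bar X'\bar Y' .
$$
In each of the first two terms, one spectral density is bounded and the product of the two densities is zero. By Lemma 1, all three terms tend to $0$ in $L^2$.

Put $c=e^{-s^2\sigma_M^2/2}$ and $H_n=(e^{isG_n}-c)e^{itR_n}$. Statement (4) says that $EH_n\to0$.

*Step 1: passing to two copies.* Apply the construction of Section 3.1 to the system of $Y$, with $\eta=Y''$, independently of the system of $X$. Let $G_n^{(j)}$ and $R_n^{(j)}$ be computed from the $j$th copy and from one and the same sample point of $X$. Given $S$ and that sample point, the two versions of $H_n$ are i.i.d. Conditioning and applying the Cauchy–Schwarz inequality yields
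$$
|EH_n|^2\le E\Big[\big(e^{isG_n^{(1)}}-c\big)\big(e^{-isG_n^{(2)}}-c\big)\,e^{it(R_n^{(1)}-R_n^{(2)})}\Big].\tag{5}
$$

*Step 2: integrating over $X$.* The right side of (5) equals
$$
\sum_{\varepsilon\in\{0,1\}^2}(-c)^{2-\varepsilon_1-\varepsilon_2}\,Ee^{iL_n^\varepsilon},\qquad
L_n^\varepsilon=n^{-1/2}\big(\langle\mathbf X',u^1\rangle+\langle\mathbf X'',u^2\rangle\big),
$$
where
$$
u^1=s\big(\varepsilon_1\mathbf Y'^{(1)}-\varepsilon_2\mathbf Y'^{(2)}\big),\qquad u^2=t\,\Pi\big(\mathbf Y''^{(1)}-\mathbf Y''^{(2)}\big).
$$
We check the hypotheses of Lemma 2(b) for fixed $\tau$. By (2), $EI_{u^1}\le4s^2M$. Lemma 3(a), applied to $\Pi(\cos k\lambda)_k$ and $\Pi(\sin k\lambda)_k$, gives $EI_{u^2}\le2t^2\tau^2$. The condition on maxima holds because $nP(\zeta^2>\delta n)\to0$ for every square-integrable $\zeta$ and $\delta>0$.

Since $X'$ and $X''$ are uncorrelated at all lags, the conditional variance of $L^\varepsilon_n$ is
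$$
s^2\big(\varepsilon_1q_{11}+\varepsilon_2q_{22}-2\varepsilon_1\varepsilon_2q_{12}\big)+Q'' .
$$
Here $Q''=\int f_{X''}I_{u^2}\ge0$ does not depend on $\varepsilon$, and
$$
q_{jl}=\int f_{X'}\,J^{(j)}\overline{J^{(l)}},\qquad J^{(j)}(\lambda)=n^{-1/2}\sum_{k=1}^nY_k'^{(j)}e^{-ik\lambda}.
$$
By Lemma 2, the right side of (5) is
$$
E\Big[e^{-Q''/2}\Big(e^{-s^2(q_{11}+q_{22}-2q_{12})/2}-ce^{-s^2q_{11}/2}-ce^{-s^2q_{22}/2}+c^2\Big)\Big]+o(1).
$$
Compare each of the first three terms in the inner bracket with $c^2$, using that $e^{-x}$ is $1$-Lipschitz on $[0,\infty)$. This gives
$$
|EH_n|^2\le s^2\big(E|q_{12}|+2E|q_{11}-\sigma_M^2|\big)+o(1).\tag{6}
$$

*Step 3: the conditional covariances.* By (2), $E|J^{(j)}\overline{J^{(l)}}|\le M$ at every frequency. Replacing $f_{X'}$ by a trigonometric polynomial $p$ therefore changes $q_{jl}$ by at most $M\int|f_{X'}-p|$ in $L^1$, uniformly in $n$ and $\tau$. It changes $\sigma_M^2=\int f_{X'}f_{Y'}$ by at most the same amount. Moreover,
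$$
\int e^{ih\lambda}J^{(j)}\overline{J^{(l)}}=\frac1n\sum_{k:\ 1\le k,\,k+h\le n}Y'^{(j)}_{k+h}Y'^{(l)}_k .
$$
For $j=l$, the law of this average does not involve $\tau$, and the ergodic theorem shows that it converges in $L^1$ to $\int e^{ih\lambda}f_{Y'}$. For $j\ne l$, Lemma 3(b) applies. Since trigonometric polynomials are dense in $L^1$,
$$
E|q_{11}-\sigma_M^2|\to0,\qquad\lim_{\tau\to\infty}\limsup_{n\to\infty}E|q_{12}|=0 .
$$
The left side of (6) does not depend on $\tau$. Letting $n\to\infty$ and then $\tau\to\infty$ proves (4). ∎

### 3.3. The convolution theorem.

Let $N$ denote a standard normal variable independent of everything else.

**Theorem 5.** *Let $X$ and $Y$ be independent regular processes with finite positive variances, and define $\sigma^2$ by (1).*

*(a) If $\sigma<\infty$, every subsequential limit in distribution of $\sqrt n\,\theta_n$ has law $\mathcal N(0,\sigma^2)*\nu$ for some probability measure $\nu$. Moreover, for every $K>0$,*
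$$
\liminf_{n\to\infty}P\big(\sqrt n\,|\theta_n|>K\big)\ge P\big(\sigma|N|>K\big).\tag{7}
$$

*(b) If $\sigma=\infty$, then $\sqrt n\,|\theta_n|\to\infty$ in probability.*

*Proof.* Taking $s=t$ in Theorem 4 gives, for each $M$ and $t$,
$$
Ee^{itZ_n}-Ee^{it(\sigma_MN+R_n)}\to0 .\tag{8}
$$
By Fourier inversion and dominated convergence, $E\psi(Z_n)-E\psi(\sigma_MN+R_n)\to0$ for every smooth $\psi$ with compact support. Let $K<K'<K''$ and choose $\mathbf 1_{[-K',K']}\le\psi\le\mathbf 1_{[-K'',K'']}$. Among intervals of a given length, a centered normal law gives most mass to the centered one. Conditioning on $R_n$ and using (3), we obtain
$$
\limsup_nP\big(\sqrt n\,|\theta_n|\le K\big)\le\limsup_nE\psi(Z_n)\le P\big(\sigma_M|N|\le K''\big).
$$
As $M\to\infty$, $\sigma_M$ increases to $\sigma$. Letting $M\to\infty$ and $K''\downarrow K$ proves (7) and (b).

Now let $\sigma<\infty$, and suppose that $\sqrt n\,\theta_n$ converges along a subsequence to a law with characteristic function $\varphi$. By (3), so does $Z_n$. By (8), $Ee^{itR_n}\to e^{\sigma_M^2t^2/2}\varphi(t)$ along that subsequence. The limit is continuous, so it is a characteristic function by Lévy's theorem. Letting $M\to\infty$ and applying Lévy's theorem again shows that $e^{\sigma^2t^2/2}\varphi(t)$ is the characteristic function of some $\nu$. ∎

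## 4. The threshold for nonsense correlation.

### 4.1. A necessary and sufficient condition.

**Corollary 6.** *Let $X$ and $Y$ be independent regular processes with finite positive variances.*

*(a) Suppose they have the same autocorrelation function $\rho$. If $\sum_{h\in\mathbb Z}\rho(h)^2<\infty$, then $\sqrt n\,\theta_n\Rightarrow\mathcal N(0,\sum_h\rho(h)^2)$. Otherwise $\sqrt n\,|\theta_n|\to\infty$ in probability.*

*(b) Suppose that $|\lambda|^{2d_X}f_X(\lambda)$ and $|\lambda|^{2d_Y}f_Y(\lambda)$ are bounded away from $0$ and $\infty$, where $d_X,d_Y\in[0,1/2)$. If $d_X+d_Y<1/2$, then $\sqrt n\,\theta_n\Rightarrow\mathcal N(0,\sigma^2)$. If $d_X+d_Y\ge1/2$, then $\sqrt n\,|\theta_n|\to\infty$ in probability.*

*Proof.* In (a), Parseval's identity gives $\sigma^2=\sum_h\rho(h)^2$, whether finite or infinite. In (b), $\sigma=\infty$ exactly when $d_X+d_Y\ge1/2$. Both divergence statements thus follow from Theorem 5(b).

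In the remaining cases Lemma 1 applies, with $p=2$ in (a) and with $2d_X<1/p<1-2d_Y$ in (b). Hence $EZ_n^2\to\sigma^2$, and $(Z_n)$ is tight. Each limit law has the form $\mathcal N(0,\sigma^2)*\nu$ and, by Fatou's lemma, has second moment at most $\sigma^2$. This forces $\nu=\delta_0$. ∎

### 4.2. Distance covariance.

Regularity is preserved by nonlinear transformations, so Theorem 5 also applies to other measures of dependence. The squared empirical distance covariance is
$$
\mathcal V_n^2=n^{-2}\operatorname{tr}(\Pi\mathbf a\Pi\mathbf b),\qquad\mathbf a=\big(|X_j-X_k|\big)_{j,k\le n},\quad\mathbf b=\big(|Y_j-Y_k|\big)_{j,k\le n}.
$$
We use its Brownian representation, due to Székely and Rizzo [23]. Only first moments are assumed here.

**Corollary 7.** *Let $X$ and $Y$ be independent copies of a regular process with $E|X_0|<\infty$. Put $\delta(h)=E|X_0-Y_0|-E|X_0-X_h|$. If $\sum_h\delta(h)^2=\infty$, then $n\mathcal V_n^2\to\infty$ in probability.*

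*Proof.* Let $\beta$ and $\beta'$ be two-sided standard Brownian motions, independent of each other and of the data. Define
$$
\xi=\beta(X_0)-E[\beta(X_0)\mid\beta],\qquad\eta=\beta'(Y_0)-E[\beta'(Y_0)\mid\beta'].
$$
As functions of the Brownian paths, these are centered Gaussian elements of the respective spaces $\mathcal H$. From $E\beta(x)\beta(y)=\frac12(|x|+|y|-|x-y|)$ we obtain
$$
E\big[B_n(\xi,\eta)^2\mid X,Y\big]=n\mathcal V_n^2/4 .\tag{9}
$$
The same formula shows that $f=E_\beta f_\xi=E_{\beta'}f_\eta$ has Fourier coefficients $\delta(h)/2$. Thus $\int f^2=\infty$.

Let $F\ge0$ be even with $\int fF=\infty$. The variable $Q_M=\int f_\xi\min(F,M)$ is the squared norm of a centered Gaussian element. It is therefore distributed as $\sum_ja_jN_j^2$ with $a_j\ge0$ and i.i.d. standard normal $N_j$, and
$$
Ee^{-Q_M/2}=\prod_j(1+a_j)^{-1/2}\le(1+EQ_M)^{-1/2}\to0\quad(M\to\infty).
$$
So $\int f_\xi F=\infty$ almost surely, and the same holds for $\eta$. Apply this to $\xi$ with $F=f$, and then to $\eta$ with $F=f_\xi$. We find $\int f_\xi f_\eta=\infty$ for almost all $(\beta,\beta')$.

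Theorem 5(b), applied given $(\beta,\beta')$, yields $|B_n(\xi,\eta)|\to\infty$ in probability. By (9) and Chebyshev's inequality,
$$
\tfrac34P(n\mathcal V_n^2\le K^2)\le P\big(|B_n(\xi,\eta)|\le K\big)\to0 .\qquad∎
$$

### 4.3. Sharpness.

No rate of divergence can be added to Theorem 5(b), even when the autocorrelation function is prescribed as a mixture of AR(1) autocorrelations.

**Proposition 8.** *Let $\rho(h)=\sum_{j\ge1}w_j\alpha_j^{|h|}$, where $w_j>0$, $\sum_jw_j=1$ and $0\le\alpha_j<1$. For every sequence $b_n\to\infty$ there is a regular process with autocorrelation $\rho$ for which two independent copies satisfy $\sqrt n\,\theta_n/b_n\to0$ in probability.*

*Proof.* Put $C_J=\max_{j\le J}(1+\alpha_j)/(1-\alpha_j)$. Choose $J(n)\uparrow\infty$ so slowly that $C_{J(n)}\le b_n$ for large $n$. Let $n_j=\max(\{1\}\cup\{n:J(n)<j\})$ and $p_j=2^{-j}/n_j$. Let $\mu_j$ give mass $1-p_j$ to $0$ and mass $p_j/2$ to each of $\pm\sqrt{w_j/p_j}$.

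Let $X^j$, $j\ge1$, be independent stationary chains. At each step, $X^j$ keeps its value with probability $\alpha_j$ and otherwise draws a new one from $\mu_j$. Its autocovariance is $w_j\alpha_j^{|h|}$. The sum $X=\sum_jX^j$ is a function of an i.i.d. sequence and has autocorrelation $\rho$. Let $Y=\sum_jY^j$ be an independent copy.

The probability that some $X^j_k$ or $Y^j_k$ with $j>J(n)$ and $1\le k\le n$ is nonzero is at most
$$
2\sum_{j>J(n)}np_j\le2^{1-J(n)}\to0 .
$$
Outside this event, $Z_n$ equals the statistic formed from the components $j\le J(n)$. Their sum has spectral density at most $C_{J(n)}$, so by (2) that statistic has second moment at most $b_n$. The claim follows from Chebyshev's inequality and (3). ∎

For instance, $\alpha_j=1-2^{-j}$ and $w_j\propto j^{-2}$ give $\sum_h\rho(h)^2=\infty$. The sequence $b_n=(EZ_n^2)^{1/2}$ depends only on $\rho$, and it tends to infinity by Theorem 5(b). With this choice, $|Z_n|\to\infty$ while $Z_n/(EZ_n^2)^{1/2}\to0$, both in probability.

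**Remark 9.** Theorem 5 fails if both processes are merely ergodic. Let $X_k=\sqrt2\cos2\pi(U+kV+k^2\gamma)$, with $U,V$ independent and uniform on $[0,1]$ and $\gamma$ irrational. This process is stationary, ergodic [11] and uncorrelated, so $\sigma=1$. For an independent copy $Y$, built from $U'$ and $V'$,
$$
X_kY_k=\cos2\pi\big(U-U'+k(V-V')\big)+\cos2\pi\big(U+U'+k(V+V')+2k^2\gamma\big).
$$
The first terms have almost surely bounded partial sums. The second terms are uncorrelated with variance $1/2$. Since $\sqrt n\,\bar X\bar Y\to0$ in $L^2$, the sequence $\sqrt n\,\theta_n$ is tight and all its limit laws have second moment at most $1/2$.

## 5. A test of independence and its power.

When $\sigma=\infty$, no fixed critical value for $\sqrt n\,|\theta_n|$ gives a valid test. Lemma 2(b) suggests a remedy: correlate $X$ with a series whose periodogram is bounded by construction.

For $l\in\mathbb Z/n\mathbb Z$, let $\lambda_l=2\pi l/n$ and
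$$
D_l=n^{-1/2}\sum_{k=1}^nY_ke^{-ik\lambda_l}.
$$
Put $\Phi_0=0$. For $l\ne0$, put $\Phi_l=D_l/|D_l|$, with $\Phi_l=1$ if $D_l=0$. Fix a real taper $g\in C^2[0,1]$ with $g(0)=g(1)=0$ and $\int_0^1g>0$, such as $g(t)=\sin\pi t$. Write $\|g\|_2^2=\int_0^1g^2$. Define
$$
V_k=n^{-1/2}\sum_l\Phi_le^{ik\lambda_l},\qquad U_k=g(k/n)V_k .
$$
The sequence $V$ is real and $n$-periodic, and $\sum_{k=1}^nV_k^2=n-1$. It does not depend on the mean or the variance of $Y$. Let $\theta_n^*$ be the empirical correlation of $(X_k)_{k\le n}$ and $(U_k)_{k\le n}$.

Throughout this section we assume $f_Y>0$ almost everywhere.

### 5.1. The null distribution.

We need a law of large numbers for the Fourier coefficients, proved in Appendix B, and three properties of $U$ which follow from it.

**Lemma 10.** *We have $n^{-1}\sum_l|D_l|\to\frac{\sqrt\pi}2\int\sqrt{f_Y}$ in $L^1$. Moreover, for $\Psi=\Phi$ and for $\Psi=D$,*
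$$
\sup E\Big|\frac1n\sum_la_l\Phi_l\overline{\Psi_{l+m}}\Big|\to0,
$$
*where the supremum is over all $m\not\equiv0\pmod n$ and all deterministic $a_l$ with $|a_l|\le1$.*

**Lemma 11.** *(a) $I_U(\lambda)\le C$ for a constant $C$ depending only on $g$.*

*(b) $n^{-1/2}\max_k|U_k|\to0$ in probability.*

*(c) $\int FI_U\to\|g\|_2^2\int F$ in probability, for every $F\in L^1$.*

*Proof.* (a) Extend $g$ by zero outside $[0,1]$ and let $\hat g_n(\lambda)=\sum_kg(k/n)e^{-ik\lambda}$. The second differences of $k\mapsto g(k/n)$ have absolute sum $O(1/n)$. Hence $|1-e^{i\lambda}|^2|\hat g_n(\lambda)|=O(1/n)$, and trivially $|\hat g_n|=O(n)$. Thus $|\hat g_n(\lambda)|\le C'n/(1+n^2\lambda^2)$ on $[-\pi,\pi]$, and
$$
\sqrt{I_U(\lambda)}=\frac1n\Big|\sum_l\Phi_l\,\hat g_n(\lambda-\lambda_l)\Big|\le\frac1n\sum_l|\hat g_n(\lambda-\lambda_l)|=O(1).
$$

(b) Discrete Fourier inversion gives
$$
c_n(m,h):=\frac1n\sum_{k=1}^ne^{ik\lambda_m}V_{k+h}V_k=\frac1n\sum_le^{ih\lambda_l}\Phi_l\overline{\Phi_{l+m}} .
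$$
So $|c_n|\le1$, and Lemma 10 gives $E|c_n(m,h)|\to0$ uniformly over $m\not\equiv0$. By Parseval's identity,
$$
n^{-2}E\max_kV_k^4\le n^{-2}\sum_{k=1}^nEV_k^4=\frac1n\sum_mE|c_n(m,0)|^2\to0 .
$$

(c) Fix $h\ge0$. For $n>h$ we have $c_n(0,h)=\mathbf 1_{\{h=0\}}-1/n$. The function $g^2$ has a continuous $1$-periodic extension, which we approximate uniformly by trigonometric polynomials. Since $n^{-1}\sum_k|V_{k+h}V_k|\le1$, the estimates on $c_n$ give
$$
\frac1n\sum_{k=1}^ng(k/n)^2V_{k+h}V_k\to\mathbf 1_{\{h=0\}}\|g\|_2^2\quad\text{in }L^1 .
$$
The zero extension of $g$ is Lipschitz, so the left side differs from $\int e^{\pm ih\lambda}I_U$ by $O(h/n)$. This proves (c) for trigonometric polynomials $F$. Part (a) extends it to $L^1$. ∎

**Theorem 12.** *Let $X$ and $Y$ be independent regular processes with finite positive variances, and let $f_Y>0$ almost everywhere. Then*
$$
\sqrt n\,\theta_n^*\Rightarrow\mathcal N(0,1).
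$$

*Proof.* By parts (a) and (b) of Lemma 11, Lemma 2(b) applies to $X$ with weights $tU$, for every real $t$. By (2) and part (c), the conditional variance $t^2\int f_XI_U$ tends to $t^2\|g\|_2^2$. Hence
$$
n^{-1/2}\langle\mathbf X,U\rangle\Rightarrow\mathcal N(0,\|g\|_2^2).
$$
Part (a) at $\lambda=0$ gives $\bar U=O(n^{-1/2})$, so $\sqrt n\,\bar X\bar U\to0$. Part (c) with $F=1$ then shows that the sample variance of $U$ tends to $\|g\|_2^2$. Since $s_X\to1$, Slutsky's theorem completes the proof. ∎

### 5.2. Power.

Let $X$ and $Y$ be as in Theorem 12 and standardized. Under the alternative we observe
$$
\sqrt{1-r_n^2}\,X_k+r_nY_k\quad\text{and}\quad Y_k,\qquad 1\le k\le n,
$$
and compute $\theta_n^*$ from this pair. For Gaussian AR(1) processes with a common coefficient, this is the stationary version of the correlated-increments model of [9].

**Theorem 13.** *Let*
$$
\kappa=\frac{\sqrt\pi}2\cdot\frac{\int_0^1g}{\|g\|_2}\cdot\int\sqrt{f_Y}\ >0 .
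$$
*If $\sqrt n\,r_n\to c\in\mathbb R$, then $\sqrt n\,\theta_n^*\Rightarrow\mathcal N(c\kappa,1)$. If $\sqrt n\,|r_n|\to\infty$, the test with rejection region $\sqrt n\,|\theta_n^*|>z$ has power tending to one, for every fixed $z$.*

*Proof.* We have
$$
\frac1n\sum_{k=1}^ne^{ik\lambda_m}V_kY_k=\frac1n\sum_l\Phi_l\overline{D_{l+m}} .
$$
By Lemma 10, this tends to $0$ for fixed $m\ne0$. For $m=0$ it tends to $\frac{\sqrt\pi}2\int\sqrt{f_Y}$, because $D_0/n\to0$. Approximate $g$ uniformly by trigonometric polynomials and use $n^{-1}E\sum_k|V_kY_k|\le1$. Since $\bar Y\bar U\to0$, we obtain
$$
n^{-1}\langle\mathbf Y,\Pi U\rangle\to\kappa\|g\|_2\quad\text{in probability.}
$$
The numerator of $\sqrt n\,\theta_n^*$ is
$$
\sqrt{1-r_n^2}\;n^{-1/2}\langle\mathbf X,\Pi U\rangle+\sqrt n\,r_n\cdot n^{-1}\langle\mathbf Y,\Pi U\rangle,
$$
and its first term was treated in Theorem 12. The sample standard deviation of the first observed series is at most $s_X+s_Y$, and it tends to $1$ if $r_n\to0$. Both assertions follow. ∎

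**Remark 14.** For AR(1) processes with common coefficient $\alpha$, the standardized statistic based on $\theta_n$ has local shift $c\sqrt{(1-\alpha^2)/(1+\alpha^2)}$. With the sine taper, the ratio of $c\kappa$ to this shift is
$$
\sqrt{2(1+\alpha^2)/\pi}\,\int|1-\alpha e^{i\lambda}|^{-1}.
$$
It equals $\sqrt{2/\pi}$ at $\alpha=0$ and tends to infinity as $|\alpha|\to1$. The new test thus loses some power for white noise and gains for persistent series. We do not claim that it is efficient within any parametric model.

## Appendix A

### A.1. Proof of Lemma 1

By symmetry we may assume $q<\infty$, so that $p>1$. By (2) and Fejér's theorem in $L^q$,
$$
n^{-1}E\langle\boldsymbol\xi,\boldsymbol\eta\rangle^2=\int f_\xi\,(F_n*f_\eta)\to\int f_\xi f_\eta .
$$
Since $0\le F_n\le n$ and $\int F_n=1$, we have $\|F_n\|_{L^r}\le n^{1-1/r}$. Hölder's inequality gives
$$
E\bar\xi^2=n^{-1}\int F_nf_\xi\le n^{-1/q}\|f_\xi\|_{L^p},
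$$
and, for every $M$,
$$
E\bar\eta^2\le M/n+n^{-1/p}\|f_\eta\mathbf 1_{\{f_\eta>M\}}\|_{L^q}.
$$
Thus $E\bar\eta^2=o(n^{-1/p})$ and $nE\bar\xi^2E\bar\eta^2\to0$. The lemma follows from $B_n(\xi,\eta)=n^{-1/2}\langle\boldsymbol\xi,\boldsymbol\eta\rangle-\sqrt n\,\bar\xi\bar\eta$. ∎

### A.2. Proof of Lemma 2

We use the following case of the martingale central limit theorem [15, Theorem 3.2]. If the martingale differences $\Delta_{n,l}$ are bounded by constants tending to $0$, and $\sum_l\Delta_{n,l}^2$ tends in probability to a constant $q$, then $\sum_l\Delta_{n,l}\Rightarrow\mathcal N(0,q)$.

*Case (a), deterministic weights.* Collect the martingale differences belonging to the same time. This gives
$$
L_n=\sum_l\Delta_l,\qquad\Delta_l=\sum_{b=1}^md_l^bw_l^b .
$$
Here $d^1,\dots,d^m$ are fixed bounded martingale differences, and each $w^b$ is a shift of some $u^a/\sqrt n$, extended by zeros. The $\Delta_l$ are bounded by constants tending to $0$, and $Q_n=E\sum_l\Delta_l^2$ is bounded.

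The difference $\sum_l\Delta_l^2-Q_n$ is a sum of $m^2$ terms $\sum_l\zeta_l\pi_l$, where $\zeta=d^bd^{b'}-Ed^bd^{b'}$ and $\pi_l=w_l^bw_l^{b'}$. We have $\sum_l|\pi_l|\le C$ and $\max_l|\pi_l|\to0$. For every $H$,
$$
E\Big(\sum_l\zeta_l\pi_l\Big)^2\le(2H+1)\,C\|\zeta\|^2\max_l|\pi_l|+C^2\sup_{|h|>H}|E\zeta_0\zeta_h| .
$$
Letting $n\to\infty$ and then $H\to\infty$ gives $\sum_l\Delta_l^2-Q_n\to0$ in $L^2$. Apply the martingale theorem along subsequences on which $Q_n$ converges. We obtain $Ee^{iL_n}-e^{-Q_n/2}\to0$.

*Case (a), random weights.* The sequence of weights above was arbitrary. For any $C'$ and any $\delta_n\to0$, the convergence is therefore uniform over weights with $|u^a|^2\le C'n$ and $\max_{a,k}|u_k^a|\le\delta_n\sqrt n$. If $\delta_n\to0$ slowly enough, the random weights satisfy these bounds with probability at least $1-pC/C'-o(1)$. Let $C'\to\infty$.

*Case (b).* Here $E|u^a|^2=n\int EI_{u^a}\le Cn$. By (2), replacing each $\xi^a$ by an elementary $\tilde\xi^a$ changes $L_n$ by at most $\sqrt C\sum_a\|\xi^a-\tilde\xi^a\|$ in $L^2$. By the conditional triangle inequality, it changes $\sqrt{Q_n}$ by no more in $L^2$. The functions $e^{ix}$ and $e^{-x^2/2}$ are $1$-Lipschitz, so (b) follows from (a) and the density of elementary variables. ∎

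## Appendix B

### B.1. Proof of Lemma 10

Let $\zeta,\zeta_1,\zeta_2,\dots$ be i.i.d. circular complex Gaussian variables with $E|\zeta|^2=1$, so that $E|\zeta|=\sqrt\pi/2$. Let $\phi,\psi:\mathbb C\to\mathbb C$ be bounded and Lipschitz. We first prove that
$$
\frac1n\sum_l\phi(D_l)\to\int E\phi\big(\sqrt{f_Y}\,\zeta\big)\quad\text{in }L^2,\tag{10}
$$
and that, if $\phi$ is odd,
$$
\sup_{m\not\equiv0,\ |a_l|\le1}E\Big|\frac1n\sum_la_l\,\phi(D_l)\overline{\psi(D_{l+m})}\Big|^2\to0 .\tag{11}
$$
Neither statement needs $f_Y>0$.

*Step 1: elementary $Y$.* Now $f_Y$ is a trigonometric polynomial. Summing over the finitely many nonzero covariances gives, uniformly in $l$ and $l'$,
$$
ED_l\overline{D_{l'}}=f_Y(\lambda_l)\mathbf 1_{\{l\equiv l'\}}+O(1/n).
$$
Also $\overline{D_l}=D_{-l}$. Call $(l_1,\dots,l_r)$ *generic* if the $2r$ residues $\pm l_j$ are distinct. Take any sequence of generic tuples with $\lambda_{l_j}\to\mu_j$. Lemma 2(a) and the Cramér–Wold device give
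$$
(D_{l_j})_{j\le r}\Rightarrow\big(\sqrt{f_Y(\mu_j)}\,\zeta_j\big)_{j\le r}.
$$
By compactness of the circle, expectations of a bounded continuous function of $(D_{l_j})_j$ and of $(\sqrt{f_Y(\lambda_{l_j})}\,\zeta_j)_j$ differ by $o(1)$, uniformly over generic tuples.

All but $O(n)$ pairs $(l,l')$ are generic. The variance in (10) therefore tends to $0$, and the mean is a Riemann sum for the limit, up to $o(1)$. This proves (10).

For $m\not\equiv0$, the tuple $(l,l+m,l',l'+m)$ is generic for all but $O(n)$ pairs $(l,l')$, uniformly in $m$. Expand the square in (11). Each generic term has expectation $o(1)$, uniformly, because $E\phi(x\zeta)=0$ for odd $\phi$ and real $x$. This proves (11).

*Step 2: general $Y$.* Let $\eta$ be elementary, with Fourier coefficients $\tilde D_l$. Parseval's identity and Section 2.1 give
$$
\frac1n\sum_lE|D_l-\tilde D_l|^2=\|Y-\eta\|^2,\qquad\int\big(\sqrt{f_Y}-\sqrt{f_\eta}\big)^2\le\|Y-\eta\|^2 .
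$$
Since $\phi$ and $\psi$ are bounded and Lipschitz, (10) and (11) pass from elementary variables to $Y$.

*Step 3: removing the truncations.* Let $\phi_\delta(z)=z/\max(|z|,\delta)$ and $\psi_R=R\phi_R$. Both are odd, bounded and Lipschitz. Since $|z-\psi_R(z)|\le|z|^2/R$,
$$
\frac1n\sum_lE|D_l-\psi_R(D_l)|\le\frac1R .\tag{12}
$$
Apply (10) to $|\psi_R|$ and let $R\to\infty$. This gives the first assertion of the lemma.

Next, $\Phi_l=\phi_\delta(D_l)$ unless $l=0$ or $|D_l|<\delta$, and the difference is always at most $1$ in modulus. Applying (10) to a Lipschitz function between $\mathbf 1_{\{|z|\le\delta\}}$ and $\mathbf 1_{\{|z|\le2\delta\}}$ gives
$$
\limsup_n\frac1n\sum_lE|\Phi_l-\phi_\delta(D_l)|\le\int P\big(\sqrt{f_Y}\,|\zeta|\le2\delta\big).\tag{13}
$$
The right side tends to $0$ with $\delta$, because $f_Y>0$ almost everywhere.

For $\Psi=\Phi$, combine (13) with (11) for $\phi=\psi=\phi_\delta$, and let $\delta\to0$. For $\Psi=D$, first replace $D_{l+m}$ by $\psi_R(D_{l+m})$ using (12), and then replace $\Phi_l$ by $\phi_\delta(D_l)$ using (13). Apply (11), let $\delta\to0$, and finally let $R\to\infty$. ∎
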